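\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\operatorname*{\mathbb E}}
\renewcommand{\Pr}{\operatorname*{\mathbb P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\hgt}{\operatorname{ht}}
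\newcommand{\cW}{\mathcal W}
\newcommand{\op}{\mathrm{op}}

\title{Clustering Mixtures of Bounded Covariance Distributions\\ Without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient clustering of a mixture of $k$ distributions with covariances $\Sigma_i\preceq\sigma_i^2I$ is known when the means are at distance of order $\sqrt k(\sigma_i+\sigma_j)$ and the weights are uniform. At smaller distances the labels are not identifiable, but one can still ask for a few clusters that are each as tight as the true ones. We determine the price of removing the separation assumption altogether.
\begin{itemize}[leftmargin=*]
\item We give a polynomial-time algorithm that partitions any dataset into $m$ clusters and competes with all of its subsets at once: for every subset $S$ and every $\lambda$, all but $\max\{44|S|/\lambda,\,n/m\}$ points of $S$ lie in clusters whose maximum variance is at most $\lambda$ times that of $S$. Thus $O(k)$ clusters match the scale of every component on $99\%$ of the data, for arbitrary means, weights and unknown scales.
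\item For a common variance bound $\sigma^2$, we find the exact trade-off between the number of clusters and the number of points clustered. In polynomial time, $Lk$ disjoint clusters of variance $O(\sigma^2)$ can cover any fraction below $1-e^{-L}$. Covering any fraction above $1-e^{-L}$ is intractable for \emph{every} constant loss in variance, even for nearly uniform mixtures with an arbitrarily small fraction of outliers, unless NP has randomized quasi-polynomial time algorithms. With $k$ clusters the threshold is $1-1/e$.
\end{itemize}
The algorithms use a stochastic localization process steered by the dual solutions of a convex program. The lower bound embeds a hard set system in Euclidean space so that its sets are essentially the only clusters of bounded covariance.
\end{abstract}

\section{Introduction}

In the clustering problem for mixture models, we receive $n$ samples from $D=\sum_{i=1}^k\pi_iP_i$ on $\R^d$ and wish to group them by component. Guarantees for this problem usually rest on two assumptions: each $P_i$ is concentrated, and the means $\mu_i$ are far apart. A long line of work has weakened both \cite{VW04,AM05,KK10,AS12,CSV17,DKKLT22}.

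We consider the heavy-tailed setting, where we only know that $P_i$ has covariance at most $\sigma_i^2I$ for some unknown $\sigma_i$. Diakonikolas, Kane, Lee and Pittas \cite{DKLP23} showed that separation $C(\sigma_i+\sigma_j)/\sqrt\alpha$ suffices here, where $\alpha$ is a lower bound on the weights. Their algorithm recovers the clusters of a uniform mixture. For general weights it returns a \emph{refinement} with $O(1/\alpha)$ parts.

This separation cannot be reduced if the goal is to recover the labels. Consider the $k^2$ points $\sqrt k\,(e_i,e_j)\in\R^{2k}$, arranged in a grid. The rows form $k$ clusters of variance $1$ whose means are $\sqrt{2k}$ apart, and so do the columns.

\paragraph{Motivation: Removing the separation assumption}
In the grid, either the rows or the columns would be a good answer. So the example says nothing against finding \emph{some} clustering that is as tight as the true one. This goal makes sense for every dataset, and one can check from the output whether the clusters are tight. This suggests the following question.
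\begin{quote}
\emph{If a dataset consists of $k$ clusters of bounded covariance in arbitrary position, can we efficiently find clusters of comparable covariance? How many clusters do we need?}
\end{quote}

\paragraph{Failure of candidate means}
The algorithms of \cite{DKKLT22,DKLP23} start from a list of candidate means. Such lists have error of order $\sigma\sqrt k$, which is unavoidable in general \cite{DKS18}. The natural next step is to look for a large subset whose covariance about its \emph{own} mean is small. As \cite{DKLP23} point out, that program is not convex, and they relax it to a Ky Fan norm constraint centered at the candidate. Without separation the relaxation loses too much. For example, place $\sqrt k$ components on a line with spacing $10\sigma$. One candidate is within $O(\sigma\sqrt k)$ of all of them. Their union satisfies the relaxed constraint up to a constant, but its variance is $\Theta(k\sigma^2)$.

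\paragraph{Summary of contributions}
We show that $O(k)$ tight clusters can always be found in polynomial time, with no assumption on the means. We also show that the extra clusters are necessary for computational reasons, and we determine their number up to lower-order terms. The second result sets this problem apart from $k$-means and $k$-center, where $k$ clusters suffice at a constant loss in the objective.

\subsection{Our results}

For a finite set $S\subset\R^d$, let $\mu_S$ be its mean and let $\sigma_S^2$ be the largest eigenvalue of its covariance. We call $\sigma_S^2$ the \emph{variance} of $S$. Our results are stated for arbitrary datasets. They apply to samples in the usual way: among $\gg(d\log d+\log(1/\delta))/\eta$ samples from $P_i$, with probability $1-\delta$ all but an $\eta$ fraction form a set of variance $O(\sigma_i^2)$ \cite{DKP20}. ``With high probability'' will mean with probability $1-2^{-n}$ over the coins of the algorithm.

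Our first algorithm is told nothing except how many clusters it may use.

\begin{theorem}[Clustering with no assumptions]\label{thm:universal}
Given a multiset $T$ of $n$ points in $\R^d$ and an integer $m\ge1$, Algorithm~\ref{alg:main} runs in time $\poly(n,d)$ and partitions $T$ into at most $m$ clusters. Let $B(x)$ be the cluster of $x$. With high probability, for every nonempty $S\subseteq T$ and every $\lambda\ge1$,
\[
\bigl|\{x\in S:\ \sigma_{B(x)}^2>\lambda\,\sigma_S^2\}\bigr|\le\max\Bigl\{\frac{44|S|}{\lambda},\ \frac nm\Bigr\}.
\]
\end{theorem}

Apply this to each component of a mixture, with $m=\lceil k/\eta\rceil$ and $\lambda=44/\eta$. Apart from $2\eta n$ points, every point of every component lies in a cluster whose variance is $O(1/\eta)$ times that of its own component. The rest of $T$ may consist of any number of outliers. Both terms in the bound are needed, up to constants (Remark~\ref{rem:tight}).

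The same partition also tells apart any two components that happen to be separated, however much the others overlap.

\begin{corollary}[Separated pairs are not confused]\label{cor:separated}
Let $S_1,\dots,S_k\subseteq T$ be disjoint, let $\Delta\ge1$, and run Algorithm~\ref{alg:main} with $m=\lceil\Delta k\rceil$. With high probability, there is a set of at most $51n/\Delta$ points after whose removal no cluster meets both $S_i$ and $S_j$, for any pair with $\|\mu_{S_i}-\mu_{S_j}\|_2>\Delta\sqrt k\,(\sigma_{S_i}+\sigma_{S_j})$.
\end{corollary}

If all pairs are separated, this is a refinement under the fine-grained separation of \cite{DKLP23}. Their result controls the error within each component, whereas ours controls the total error.

\medskip
We next ask exactly how many clusters are needed when the components share a variance bound $\sigma^2$. A \emph{weighting} is a nonzero vector $w\in[0,1]^T$. Its variance $\sigma_w^2$ is that of the distribution proportional to $w$. The \emph{coverage} of weightings $w^1,\dots,w^m$ is $\sum_x\min\{1,\sum_jw^j_x\}$. For sets, this is the size of the union.

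\begin{theorem}[Upper bound on the number of clusters]\label{thm:upper}
Fix $\eta,\eps\in(0,1)$. Suppose that $T$ has disjoint subsets $S_1,\dots,S_k$ of total size $U$, each of variance at most $\sigma^2$. Given $T,\sigma,k$ and $m\le n$, each of the following can be found in time $\poly(n,d)$ with high probability:
\begin{enumerate}[label=(\roman*)]
\item at most $m$ disjoint sets of variance at most $44\sigma^2/\eta$, with coverage at least $(1-\eta)(1-e^{-m/k})U$;
\item $m$ weightings of variance at most $(1+\eps)\sigma^2$, with coverage at least $(1-e^{-m/k})U$.
\end{enumerate}
\end{theorem}

One might expect to cover more points by accepting a larger constant in the variance. Our main lower bound shows that no constant helps.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix any $C\ge1$ and $L,\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\polylog n})$, no randomized polynomial-time algorithm, given $T$, $k$ and $\sigma$, distinguishes the following cases.
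\begin{itemize}[leftmargin=*]
\item \textup{Yes:} There are at most $k$ disjoint subsets, each of size $(1\pm\eta)n/k$ and variance at most $\sigma^2$, that cover at least $(1-\eta)n$ points.
\item \textup{No:} Every family of at most $Lk$ weightings of variance at most $C\sigma^2$ has coverage at most $(1-e^{-L}+\eta)n$.
\end{itemize}
\end{theorem}

Together, the two theorems say that to leave only a $\delta$ fraction of the points unclustered, an efficient algorithm needs $k\ln(1/\delta)$ clusters, up to a factor arbitrarily close to $1$. In \cite{DKLP23}, extra clusters are forced by non-identifiability, and only for non-uniform weights. Without separation they are forced by computation, even for nearly uniform weights.

The Yes instances have an arbitrarily small constant fraction of outliers, which our algorithms tolerate. We do not prove the lower bound for instances with no outliers at all.

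\subsection{Technical overview}

\paragraph{Finding tight clusters}
All our algorithms are greedy and repeatedly need a nearly tightest cluster of a given size. If we fix a center $c$, minimizing the second moment about $c$ is a convex program. Suppose that it has no good solution, although a tight cluster with mean $\mu$ exists. Then the dual solution is a matrix $M\succeq0$ in whose norm $\mu-c$ is noticeable compared with the spread of that cluster.

We keep weights $p$ on the data and take $c$ to be their mean. After each failure we tilt $p$ by a random linear function with covariance proportional to $M$. The tilt is unbiased. Still, the points of the hidden cluster tend to gain or lose weight together, because they share the offset $\mu-c$. As a result, a suitable power of the geometric mean of their weights is a bounded submartingale. With inverse polynomial probability, the process therefore reaches a good center before it loses the cluster. A barrier argument then rounds the weighting to a set.

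\paragraph{The lower bound}
We reduce from maximum coverage. The difficulty is that the operator norm rewards spreading out: a union of many clusters whose means differ in orthogonal directions is again tight. We need an embedding in which each set of the instance is tight and all such unions are not.

We first pass to a Cartesian power of the instance, whose sets are indexed by words of length $z=\polylog N$, where $N$ is the number of original sets. An element knows all but one letter of each set that contains it. Encoding the known letters confines every tight cluster to a Hamming ball of constant radius.

Such a ball still meets many sets. To separate them we add random \emph{decoders}. A decoder is active on a small region of words, where it assigns each element to one of its sets and records that set's name in $O(\log N)$ coordinates. In so few dimensions, a mixture of names has large variance. Each decoder is nearly constant on a typical set. Many decoders are active on that set, and adding up their errors would be fatal. We show that the errors are nearly uncorrelated, so they do not add up in operator norm.

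\subsection{Related work}

\paragraph{Mixture models}
Spectral algorithms for separated mixtures appear in \cite{VW04,AM05,KK10,AS12}. For bounded covariance, separation of order $\sqrt k\max_i\sigma_i$ was reached in \cite{DKKLT22}, and pairwise conditions were studied in \cite{BKK22,DKLP23}. The spectral norm objective of \cite{KK10}, studied further in \cite{Sin16}, pools the covariances of all clusters. It permits an individual cluster to have variance of order $k\sigma^2$. Bhattacharyya, Kannan and Kumar \cite{BKK22} proved that finding a subset of given size and minimum variance is APX-hard.

\paragraph{Robust statistics and list-decodable learning}
List-decodable mean estimation was first studied in \cite{CSV17}. The closest earlier guarantee without separation that we know of is implicit in the multifilter of Diakonikolas, Kane and Kongsgaard \cite{DKK20}, which was accelerated in \cite{DKKLT22}. Given $\sigma$ and the minimum weight $\alpha$, it produces $O(1/\alpha^2)$ overlapping weightings of variance $O(\sigma^2\log^2(1/\alpha))$.

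\paragraph{Sources of the techniques}
Our random process is a discrete form of Eldan's stochastic localization \cite{Eld13}, with the control matrix supplied by convex duality. The rounding is the barrier method of \cite{BSS12}, in the form used for column selection in \cite{You14}. The greedy analysis in Theorem~\ref{thm:upper} is classical \cite{NWF78}, and Algorithm~\ref{alg:main} resembles greedy capture in proportionally fair clustering \cite{CFLM19}. Section~\ref{sec:base} is Feige's reduction \cite{Fei98} with an added symmetry. The decoders combine ideas from min-wise hashing \cite{Bro97} and locality-sensitive filters \cite{BDGL16}. Embeddings of structured coverage problems were used for $k$-means in \cite{CKL22}, where the gap in the objective is a fixed constant.

\subsection{Organization}
Section~\ref{sec:prelim} collects notation and facts. Section~\ref{sec:main} states the main algorithm and derives the upper bounds from two subroutines, which are analyzed in Sections~\ref{sec:localize} and~\ref{sec:round}. Sections~\ref{sec:base} and~\ref{sec:embed} construct the hard set system and its embedding. Section~\ref{sec:wrapup} combines them.

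\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
For a nonzero vector $w\ge0$ indexed by $T$, its \emph{mass} is $|w|=\sum_xw_x$. We write $\mu_w$ and $\Sigma_w$ for the mean and covariance of $w/|w|$, so that $\sigma_w^2=\|\Sigma_w\|_\op$. Sets are identified with their indicator vectors. The second moment about $c\in\R^d$ is
\begin{equation}\label{eq:moment}
X_c(w)=\frac1{|w|}\sum_xw_x(x-c)(x-c)^\top=\Sigma_w+(\mu_w-c)(\mu_w-c)^\top .
\end{equation}
We write $\langle A,B\rangle=\tr(AB)$ for symmetric matrices and $\|v\|_M^2=v^\top Mv$. As is customary in this literature, we count arithmetic operations and treat linear and semidefinite programming as polynomial-time primitives. A \emph{polytope} is the feasible set of a linear program of polynomial size, possibly with auxiliary variables.

\subsection{Useful facts}

\begin{fact}[cf.\ \cite{BKK22}]\label{fact:basic}
For nonempty sets $S,S',B$:
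\begin{enumerate}[label=(\alph*)]
\item if $S'\subseteq S$, then $|S'|\sigma_{S'}^2\le|S|\sigma_S^2$;
\item $|S\cap B|\,\|\mu_S-\mu_B\|_2^2\le2(|S|\sigma_S^2+|B|\sigma_B^2)$;
\item $\|x-y\|_2^2\le2|S|\sigma_S^2$ for $x,y\in S$.
\end{enumerate}
\end{fact}
Each part follows by dropping terms from $\sum_{x\in S}\langle v,x-\mu_S\rangle^2\le|S|\sigma_S^2$ for a suitable unit vector $v$. Parts (b) and (c) also use $(a+b)^2\le2a^2+2b^2$.

\begin{fact}[Primal or dual solution]\label{fact:sdp}
Let $\cW$ be a nonempty polytope of weightings of equal mass. Given $c\in\R^d$ and $t,\gamma>0$, one can find in polynomial time either
\begin{enumerate}[label=(\alph*)]
\item $w\in\cW$ with $\|X_c(w)\|_\op\le(1+\gamma)t$, or
\item $M\succeq0$ with $\tr M=1$ and $\langle M,X_c(w)\rangle>t$ for all $w\in\cW$.
\end{enumerate}
\end{fact}
Indeed, $\langle M,X_c(w)\rangle$ is bilinear, and it suffices to compute a saddle point to within $\gamma t$ by semidefinite programming \cite{GLS88}.

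\section{Main algorithm and upper bounds}\label{sec:main}

We use two subroutines, proved in Sections~\ref{sec:localize} and~\ref{sec:round}.

\begin{proposition}[Tight weightings]\label{prop:weighting}
Let $\eps\in(0,1]$, and let $\cW$ be a nonempty polytope of weightings of mass $h\ge1$. In time $\poly(n,d)\,(2n/h)^{O(1/\eps)}$ we can find $w\in\cW$ such that, with high probability, $\sigma_w^2\le(1+\eps)\min_{w'\in\cW}\sigma_{w'}^2$.
\end{proposition}

\begin{proposition}[Tight sets]\label{prop:set}
There is a $\poly(n,d)$-time algorithm $\textsc{TightSet}(R,h)$ which, for $R\subseteq T$ and an integer $1\le h\le|R|$, returns $B\subseteq R$ with $|B|=h$. With high probability, $\sigma_B^2\le44\sigma_S^2$ for all $S\subseteq R$ of size $h$.
\end{proposition}

We make polynomially many calls. By repeating each one and keeping the best output, we may assume that all of them succeed.

\begin{algorithm}[h]
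\caption{Clustering without separation}\label{alg:main}
\textbf{Input}: A multiset $T$ of $n$ points and an integer $m$.\\
\textbf{Output}: A partition of $T$ into at most $m$ clusters.
\begin{enumerate}[leftmargin=*]
\item Set $R\gets T$.
\item While $|R|\ge n/m$:
\begin{enumerate}
\item Run $\textsc{TightSet}(R,h)$ for each integer $h\in[n/m,|R|]$.
\item Output the returned set $B$ of least variance, and set $R\gets R\setminus B$.
\end{enumerate}
\item If $R\ne\emptyset$, output $R$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Each iteration removes at least $n/m$ points. So there are at most $m$ iterations, and at most $m-1$ if any point is left.

Fix $S$ and $\lambda$. Let $B$ be the first cluster with $\sigma_B^2>\lambda\sigma_S^2$, if there is one, and let $S'=S\cap R$ just before $B$ is output. All the points that we must count lie in $S'$. If $|S'|<n/m$ we are done. Otherwise $B$ was chosen inside the loop, and the size $h=|S'|$ was tried. By Fact~\ref{fact:basic}(a),
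\[
\lambda\sigma_S^2<\sigma_B^2\le44\sigma_{S'}^2\le44\sigma_S^2\,|S|/|S'| .
\]
This forces $\sigma_S>0$ and $|S'|<44|S|/\lambda$.
\end{proof}

\begin{remark}\label{rem:tight}
To see that the term $n/m$ is needed, divide the points equally among $2m$ locations. At some location, no point lies in a cluster of variance zero.

For the other term, spread $n/(3\lambda)$ points evenly over $\{\pm\sqrt d\,e_i\}$ with $d\ge4m^2$, and put the rest at the origin. Then $\lambda\sigma_T^2=1/3$. Suppose that all but $n/m$ points at the origin lie in clusters of variance zero. Then all but $5n/m$ of the other points lie in clusters $B$ that have size at least $n/m^2$ and at most a quarter of their points at the origin. For such $B$ we have $\|\mu_B\|_2^2\le m^2$, so $\tr\Sigma_B\ge3d/4-m^2$ and $\sigma_B^2\ge1/2>\lambda\sigma_T^2$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:separated}]
Write $\mu_i=\mu_{S_i}$ and $\sigma_i=\sigma_{S_i}$. First remove $B\cap S_i$ whenever $\sigma_B^2>\Delta\sigma_i^2$. By Theorem~\ref{thm:universal}, this removes at most $44n/\Delta+kn/m\le45n/\Delta$ points.

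Among the other pairs $(B,i)$, remove $B\cap S_i$ whenever $\|\mu_B-\mu_i\|_2>\Delta\sqrt k\,\sigma_i$. For these pairs, Fact~\ref{fact:basic}(b) gives $|B\cap S_i|\le2(\Delta|B|+|S_i|)/(\Delta^2k)$; if $\sigma_i=0$, the intersection is empty. The total is at most $2(\Delta kn+mn)/(\Delta^2k)\le6n/\Delta$.

If $B$ still meets both $S_i$ and $S_j$, the triangle inequality gives $\|\mu_i-\mu_j\|_2\le\Delta\sqrt k(\sigma_i+\sigma_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both algorithms run for $m$ rounds. Let $Q$ be the coverage at the start of a round.

(i) Let $R$ be the set of uncovered points. Run $\textsc{TightSet}(R,h)$ for all $h$, and take the largest output of variance at most $44\sigma^2/\eta$. The indices $i$ with $|S_i\cap R|<\eta|S_i|$ account for at most $\eta U$ uncovered points. So if $Q<(1-\eta)U$, some other index has $|S_i\cap R|\ge((1-\eta)U-Q)/k$. By Fact~\ref{fact:basic}(a), this set has variance at most $\sigma^2/\eta$, and hence the set we take is at least as large. Thus $(1-\eta)U-Q$ shrinks by a factor $1-1/k$ in each round while it is positive.

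(ii) We may assume that $U$ is known, by trying all values. Let $a_x=\max\{0,1-\sum_jw^j_x\}$, where the sum is over earlier rounds. Adding $w$ raises the coverage by $\sum_x\min\{a_x,w_x\}$. Since $\sum_i\sum_{x\in S_i}a_x\ge U-Q$, for some integer $h$ the polytope
\[
\Bigl\{w\in[0,1]^T:\ |w|=h,\ \sum_x\min\{a_x,w_x\}\ge(U-Q)/k\Bigr\}
\]
contains one of the $S_i$. Applying Proposition~\ref{prop:weighting} for each $h$ yields a weighting with this gain and with variance at most $(1+\eps)\sigma^2$. So $U-Q$ shrinks by a factor $1-1/k$ in each round while it is positive.
\end{proof}

\section{Finding a center via stochastic localization}\label{sec:localize}

An \emph{oracle} receives a center $c$ and either accepts it or returns a matrix $M\succeq0$. Algorithm~\ref{alg:localize} searches for a center that is accepted. Given $\eps\in(0,1]$, its parameters are
\[
\kappa=1+\frac1\eps,\qquad\theta=\frac1{10\kappa\sqrt d},\qquad\nu=\frac1{100\kappa n},\qquad p_{\min}=(4n^2)^{-1/\nu}.
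\]

\begin{algorithm}[h]
\caption{Localization steered by an oracle}\label{alg:localize}
Set $p_x\gets1/n$ for all $x\in T$, and repeat:
\begin{enumerate}[leftmargin=*]
\item If $p=0$, fail. Query $c=\mu_p$. If the oracle accepts, stop. Otherwise it returns $M$.
\item Let $R=\max\{\|x-c\|_M:p_x>0\}$. If $R=0$, fail.
\item\label{step:tilt} Draw $s\in\{\pm1\}^d$ uniformly. Let $f(x)=\theta\langle M^{1/2}s,x-c\rangle/R$, and set $p_x\gets p_x(1+f(x))$.
\item Set $p_x\gets0$ for every $x$ with $p_x<p_{\min}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:localize}
Algorithm~\ref{alg:localize} makes $\poly(n,d,1/\eps)$ queries in expectation. Let $q$ be a distribution on $T$ with $q_x\le1/h$ for all $x$, where $h\ge1$. Suppose that every matrix $M$ returned at a center $c$ satisfies
\begin{equation}\label{eq:valid}
\|\mu_q-c\|_M^2>\eps\,\langle M,\Sigma_q\rangle .
\end{equation}
Then the algorithm reaches an accepted center with probability at least $\frac12(h/2n)^{3\kappa}$.
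\end{lemma}

\begin{proof}
On the support of $p$ we have $|f(x)|\le1/(10\kappa)$ and $\E_sf(x)^2=\theta^2\|x-c\|_M^2/R^2$. Step~\ref{step:tilt} preserves $|p|$ because $c=\mu_p$. Hence $|p|\le1$ throughout.

\medskip\noindent\textbf{Number of queries.}
Let $\Psi$ be the sum over $x$ of the logarithm of the most recent nonzero value of $p_x$. It stays in $[n\ln(p_{\min}/2),0]$. Since $f$ and $-f$ are equally likely, Step~\ref{step:tilt} changes $\Psi$ in expectation by
\[
\frac12\sum_{x:\,p_x>0}\E_s\ln(1-f(x)^2)\le-\frac{\theta^2}2 .
\]
So the expected number of such steps is at most $2n\ln(2/p_{\min})/\theta^2$, which is polynomial.

\medskip\noindent\textbf{Trimming $q$.}
Let $G=\{x:q_x\ge\nu\}$, so that $q(G)\ge1-1/(100\kappa)$. Let $q'$ be $q$ conditioned on $G$. Consider a returned matrix $M$, and put $a=\|\mu_q-c\|_M$. By \eqref{eq:valid}, $a>0$ and $\E_q\|x-c\|_M^2\le\kappa a^2$. By Cauchy--Schwarz, the points outside $G$ contribute a vector of $M$-norm at most $a/10$ to $\E_q(x-c)$. Therefore
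\begin{equation}\label{eq:trim}
\|\mu_{q'}-c\|_M\ge\frac{0.9a}{q(G)}>0,\qquad
\E_{q'}\|x-c\|_M^2\le\frac{\kappa a^2}{q(G)}\le1.25\kappa\,\|\mu_{q'}-c\|_M^2 .
\end{equation}
In particular, the algorithm cannot fail while $p$ is positive on all of $G$.

\medskip\noindent\textbf{A submartingale.}
Define
\[
\Phi(p)=\prod_{x\in G}(p_x/q'_x)^{3\kappa q'_x}.
\]
The weighted AM--GM inequality gives $\Phi(p)\le|p|^{3\kappa}\le1$. Initially $\Phi\ge(h/2n)^{3\kappa}$, because $q'_x\le2/h$.

Suppose that $p$ is positive on $G$. Let $u=\E_{q'}f$ and $v=\E_{q'}f^2$, and note that $3\kappa v\le0.03$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, Step~\ref{step:tilt} multiplies $\Phi$ by at least $e^{3\kappa u-3\kappa v}$. The average of this factor over $s$ and $-s$ is
\[
\cosh(3\kappa u)\,e^{-3\kappa v}\ge\bigl(1+4.5\kappa^2u^2\bigr)e^{-3\kappa v}\ge1-3\kappa v+4\kappa^2u^2 .
\]
Now $\E_su^2=\theta^2\|\mu_{q'}-c\|_M^2/R^2$, so \eqref{eq:trim} gives $\E_sv\le1.25\kappa\E_su^2$. Thus $\Phi$ does not decrease in expectation.

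Stop the process when the oracle accepts, or right after Step~\ref{step:tilt} takes a point of $G$ below $p_{\min}$. One of these happens almost surely. In the second case $\prod_Gp_x^{q'_x}\le p_{\min}^{\nu}$ and $\prod_G(q'_x)^{-q'_x}\le n$, so
\[
\Phi\le(4n)^{-3\kappa}\le\tfrac12(h/2n)^{3\kappa}.
\]
Optional stopping gives $(h/2n)^{3\kappa}\le\Pr[\text{accept}]+\frac12(h/2n)^{3\kappa}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weighting}]
Let $w^*$ be optimal and $\mathrm{opt}=\sigma_{w^*}^2$. By linear programming, compute $t_0=\min\tr X_x(w)$ over $x\in T$ and $w\in\cW$. By \eqref{eq:moment}, $\mathrm{opt}\le t_0$. Averaging over $x\sim w^*/h$ gives $t_0\le2\tr\Sigma_{w^*}\le2d\cdot\mathrm{opt}$. If $t_0=0$, the minimizer is optimal.

Otherwise let $\eps'=\eps/7$. By trying $O(\log(2d)/\eps)$ values, we may assume that we have $t\in[\mathrm{opt},(1+\eps')\mathrm{opt}]$. Use Fact~\ref{fact:sdp}, with threshold $(1+\eps')t$ and $\gamma=\eps'$, as an oracle that accepts in case (a). Acceptance provides $w\in\cW$ with
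\[
\sigma_w^2\le\|X_c(w)\|_\op\le(1+\eps')^3\mathrm{opt}\le(1+\eps)\mathrm{opt}.
\]
In case (b), \eqref{eq:moment} gives
\[
\langle M,\Sigma_{w^*}\rangle+\|\mu_{w^*}-c\|_M^2>(1+\eps')t\ge(1+\eps')\langle M,\Sigma_{w^*}\rangle .
\]
This is \eqref{eq:valid} for $q=w^*/h$ and parameter $\eps'$. By Lemma~\ref{lem:localize}, a batch of $(2n/h)^{O(1/\eps)}$ runs succeeds with probability at least $3/4$. If we abort the batch after four times the bound on its expected number of queries, it still succeeds with probability at least $1/2$. We run $n$ batches and keep the best weighting found, or any member of $\cW$ if none is found.
\end{proof}

\section{Rounding weightings to sets}\label{sec:round}

\begin{lemma}\label{lem:round}
Let $w$ be a weighting of integer mass $h$. Let $v_x$ be vectors with $\|v_x\|_2^2\le b$ and $\sum_xw_xv_xv_x^\top\preceq aI$. In polynomial time we can find a set $B$ of size $h$ with $\sum_{x\in B}v_xv_x^\top\preceq(6a+4b)I$.
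\end{lemma}

\begin{proof}
Call $x$ \emph{heavy} if $w_x\ge1/2$, and \emph{light} otherwise. The heavy points together contribute at most $2aI$. If there are $h$ or more, take any $h$ of them. Otherwise take them all. Let $h'$ be the mass of the light points; we need at most $h'$ more points.

Put $W=\sum_{x\text{ light}}w_xv_xv_x^\top$, so that $W\preceq aI$ and $\tr W\le bh'$. If $W=0$, more than $h'$ light points have $v_x=0$, and we are done. Otherwise we add light points one at a time. Let $A$ be the sum of $v_xv_x^\top$ over those added. We maintain a number $u$ such that
\[
A\prec uI\qquad\text{and}\qquad\tr\bigl(W(uI-A)^{-1}\bigr)\le h'/4 .
\]
This holds at the start with $u=4b$. Each step raises $u$ by $\delta=4a/h'$, so at the end $A\preceq(4b+4a)I$, as required.

For one step, let $Z=((u+\delta)I-A)^{-1}$. Comparing eigenvalues gives $Z+\delta Z^2\preceq(uI-A)^{-1}$. In particular $\tr(WZ)<h'/4$. Define
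\[
\operatorname{cost}(v)=\frac{v^\top ZWZv}{\delta\tr(WZ^2)}+v^\top Zv .
\]
Since $\tr(ZWZW)\le a\tr(WZ^2)$, we have $\sum_{x\text{ light}}w_x\operatorname{cost}(v_x)\le a/\delta+\tr(WZ)<h'/2$. The light points not yet added have mass at least $h'/2$. So one of them has a vector $v$ with $\operatorname{cost}(v)<1$, and we add it. From $v^\top Zv<1$ we get $A+vv^\top\prec(u+\delta)I$. By the Sherman--Morrison formula, the new potential is
\[
\tr(WZ)+\frac{v^\top ZWZv}{1-v^\top Zv}\le\tr(WZ)+\delta\tr(WZ^2)\le\tr\bigl(W(uI-A)^{-1}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:set}]
Consider each ball that is centered at a point of $R$, has a point of $R$ on its boundary, and contains at least $h$ points of $R$. Let $\varrho$ be its radius. Apply Proposition~\ref{prop:weighting} with $\eps=1$ to the weightings of mass $h$ on those points. Round the result $w$ by Lemma~\ref{lem:round}, with $v_x=x-\mu_w$, $a=h\sigma_w^2$ and $b=4\varrho^2$. This gives a set $B$ with $h\sigma_B^2\le6h\sigma_w^2+16\varrho^2$. Return the best such set.

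Let $S$ be optimal. By Fact~\ref{fact:basic}(c), one of the balls contains $S$ and has $\varrho^2\le2h\sigma_S^2$. For that ball $\sigma_w^2\le2\sigma_S^2$, and so $\sigma_B^2\le(12+32)\sigma_S^2$.
\end{proof}

\section{A hard coverage problem with many disjoint solutions}\label{sec:base}

We view a set system as a hypergraph, whose vertices are the sets and whose edges are the elements. Repeated edges are allowed. To take Cartesian powers later, we need the vertices of a Yes instance to split into disjoint, nearly perfect covers. An edge is \emph{rainbow} under a coloring if it has exactly one vertex of each color.

\begin{lemma}\label{lem:base}
For every $\zeta\in(0,1)$ there is an abelian group $\Gamma$, of some order $r\ge2$, for which the following cases are NP-hard to distinguish. The input is a regular $r$-uniform hypergraph $H=(V,E)$ on $N$ vertices.
\begin{itemize}[leftmargin=*]
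\item \textup{Yes:} Some coloring $\chi:V\to\Gamma$ with equal color classes makes at least a $1-\zeta$ fraction of the edges rainbow.
\item \textup{No:} Every $U\subseteq V$ is disjoint from at least an $e^{-r|U|/N}-\zeta$ fraction of the edges.
\end{itemize}
\end{lemma}

\begin{proof}
We use H\aa stad's theorem \cite{Has01} in its regular form (see, e.g., \cite{KMS17}). Consider linear systems over $\F_2$ in which each equation has three distinct variables and all variables occur equally often. There is $s_0<1$ such that, for every $\zeta_0>0$, it is NP-hard to distinguish such systems in which a $1-\zeta_0$ fraction of the equations can be satisfied from those in which at most an $s_0$ fraction can.

\medskip\noindent\textbf{Construction.}
Make three copies $x^1,x^2,x^3$ of the variables. Replace $x_i+x_j+x_l=\beta$ by $x^1_i+x^2_j+x^3_l=\beta$ and the two equations obtained by cyclically shifting $(i,j,l)$. Regularity and completeness are preserved. If all three new equations hold, then $x^1+x^2+x^3$ satisfies the old one. So in the No case, every assignment violates at least a $(1-s_0)/3$ fraction of the new equations.

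Take the $t$-fold repetition of the equation-versus-variable game. A left question $a$ is a uniform $t$-tuple of equations. Its labels assign a satisfying triple of bits to each equation separately. They form a coset of
\[
\Gamma=\{\gamma\in\F_2^3:\gamma_1+\gamma_2+\gamma_3=0\}^t,\qquad r=|\Gamma|=4^t .
\]
A right question $b$ picks one random variable from each equation, and its labels are $\F_2^t$. The question graph is biregular, and each restriction map $\pi_{a,b}$ is $2^t$-to-one. By Raz's theorem \cite{Raz98}, in the No case the game has value at most $s^t$, for an absolute constant $s<1$.

Let $V$ consist of the pairs $(a,y)$, where $y$ is a label of $a$. Fix an integer $q$. For each $b$, each sequence $a_1,\dots,a_q$ of neighbors of $b$, and each function $f:\F_2^t\to[q]$, create the edge
\[
\bigl\{(a_j,y):\ j\in[q],\ f(\pi_{a_j,b}(y))=j\bigr\}.
\]
No vertex arises from two values of $j$. So the edge has $\sum_j2^t|f^{-1}(j)|=r$ vertices. The hypergraph is regular because the question graph is biregular. Its size is polynomial for constant $q$ and $t$.

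\medskip\noindent\textbf{Yes case.}
Fix an assignment that satisfies a $1-\zeta_0$ fraction of the equations. Call $a$ \emph{good} if all its equations are satisfied, and then let $y_a$ be the induced label. For other $a$, choose $y_a$ arbitrarily. Color $(a,y)$ by $y-y_a\in\Gamma$. The classes are equal.

Suppose that $a_1,\dots,a_q$ are all good, and fix a color $\gamma$. Each variable of $b$ belongs to one of the three copies, so it occupies the same slot in every equation that contains it. Hence $\pi_{a_j,b}(y_{a_j}+\gamma)$ does not depend on $j$, and exactly one $j$ contributes a vertex of color $\gamma$. So at least a $1-qt\zeta_0$ fraction of the edges are rainbow.

\medskip\noindent\textbf{No case.}
Let $U_a=\{y:(a,y)\in U\}$ and $\Lambda=\E_a|U_a|=r|U|/N$. We may assume that $\Lambda\le\ln(1/\zeta)$. Say that $(b,a_1,\dots,a_q)$ \emph{collides} if the $q$ sets $\pi_{a_j,b}(U_{a_j})$ are not pairwise disjoint.

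Consider the following strategy. The left player answers with a random element of $U_a$. The right player picks a random neighbor $a'$ of $b$ and restricts a random element of $U_{a'}$. It wins with probability at most $s^t$. So for a fixed pair $j\ne j'$ and any $A>0$, the probability that the two lists have size at most $A$ and their restrictions meet is at most $A^2s^t$. By Markov's inequality,
\[
\Pr[\text{collision}]\le q\Lambda/A+q^2A^2s^t .
\]
If there is no collision, the edge avoids $U$ with probability at least $(1-1/q)^{\sum_j|U_{a_j}|}$ over $f$. By Jensen's inequality, the fraction of edges that avoid $U$ is at least $(1-1/q)^{q\Lambda}-\Pr[\text{collision}]$.

Choose $q$ so that $(1-1/q)^{q\Lambda}\ge e^{-\Lambda}-\zeta/2$ for all $\Lambda\le\ln(1/\zeta)$. Then choose $A$, and then $t$, so that the collision probability is at most $\zeta/2$. Finally take $\zeta_0=\zeta/(qt)$.
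\end{proof}

\section{Embedding a set system as clusters}\label{sec:embed}

Let $H=(V,E)$ be a regular $r$-uniform hypergraph with $N$ vertices and $\poly(N)$ edges. The vertices of its $z$-th Cartesian power are the \emph{words} $v\in V^z$. Its edges are called \emph{lines}. A line is specified by a \emph{free position} $i\in[z]$, an edge $e\in E$, and a letter of $V$ for each other position. It contains the $r$ words obtained by putting a vertex of $e$ in position $i$.

The \emph{star} of a word is the set of lines that contain it. Since $H$ is regular, all stars have the same size, and a uniform line of a star has a uniform free position. The lines will be our data points.

\begin{lemma}[Embedding]\label{lem:embed}
Fix $r\ge2$, $C\ge1$ and $\zeta\in(0,1)$, and let $N$ be sufficiently large. For some $z=\polylog N$, a randomized algorithm running in time $2^{\polylog N}$ maps the lines to points of $\R^d$ and selects a set $T$ of lines, such that:
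\begin{enumerate}[label=(\alph*)]
\item Every weighting on $T$ of variance at most $C$ has at least a $1-\zeta$ fraction of its mass in a single star.
\item With probability at least $0.9$, the set $T$ contains at least a $1-\zeta$ fraction of all lines, and at least a $1-\zeta$ fraction of the stars have variance at most $17$.
\end{enumerate}
\end{lemma}

\subsection{Construction}

\paragraph{Parameters}
Let $\rho=\lceil36C/\zeta\rceil$. Fix $N^{4\rho}$ unit vectors in $\R^K$, with $K=O(\rho\log N)$, whose pairwise inner products are at most $1/2$ in absolute value. By Hoeffding's inequality, they can be chosen greedily from $\{\pm1\}^K/\sqrt K$. We call them \emph{codewords}. Set
\[
g=\lceil4CKr/\zeta\rceil,\qquad W=(3g^2)^{\rho+1}(2\rho+2)\ln N .
\]
Let $z$ be the least multiple of $g$ with $z\ge g^2W^2\ln N$, and let $\tau=z/g$. All of these are polylogarithmic in $N$. For large $N$ we have $16C<z\le N$ and $\tau\ge2\rho$. A Hamming ball of radius $t$ in $V^z$ has at most $(zN)^t\le N^{2t}$ words.

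Let $P_t=\Pr[\mathrm{Bin}(z,1-1/g)\le t]$, and set
\[
J=\bigl\lceil(2\rho+1)\ln N/P_{\tau-\rho}\bigr\rceil .
\]
Since $P_{\tau-\rho}\ge g^{-z}$, we have $J\le2^{\polylog N}$. For $t\ge\tau/2$, the ratio of the binomial probabilities of $t+1$ and $t$ is $(z-t)(g-1)/(t+1)\le2g^2$. So $P_{t+1}\le3g^2P_t$ in that range, and
\begin{equation}\label{eq:overlap}
JP_{\tau+1}\le W .
\end{equation}

\paragraph{Position blocks}
Assign distinct codewords $\phi(a)$ to the symbols $a\in V\cup\{*\}$. The \emph{pattern} $\omega(\ell)$ of a line is its string of fixed letters, with $*$ in the free position. For each $i\in[z]$, the point of $\ell$ has a block of $K$ coordinates equal to $\sqrt z\,\phi(\omega(\ell)_i)$.

\paragraph{Decoder blocks}
By greedy coloring, assign a codeword $\psi(v)$ to each word so that distinct words within distance $2\rho$ receive distinct codewords. We create $J$ independent decoders. Decoder $j$ draws independent uniform \emph{priorities} $\gamma_j(i,a)\in[0,1]$ for $i\in[z]$ and $a\in V$, and independent uniform signs $\xi_j(v)$ for $v\in V^z$. The pair $(i,a)$ is \emph{marked} if $\gamma_j(i,a)\le1/g$. The \emph{height} of a word is
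\[
\hgt_j(v)=\bigl|\{i:\ (i,v_i)\text{ is not marked}\}\bigr|,
\]
which is distributed as $\mathrm{Bin}(z,1-1/g)$.

The \emph{winner} of a line $\ell$ with free position $i$ is the word $v\in\ell$ that minimizes $\gamma_j(i,v_i)$. If $\hgt_j(v)\le\tau$, set $\dec_j(\ell)=v$ and $F_j(\ell)=\xi_j(v)\psi(v)$. Otherwise set $\dec_j(\ell)=\bot$ and $F_j(\ell)=0$. For each $j\in[J]$, the point of $\ell$ has a block of $K$ coordinates equal to $\sqrt{g/r}\,F_j(\ell)$.

\paragraph{The set $T$}
A line $\ell$ is \emph{near} a word $u$ if $\omega(\ell)$ and $u$ differ in at most $\rho$ positions. All the words of $\ell$ are then within distance $\rho$ of $u$. A word $u$ is \emph{served} if $\hgt_j(u)\le\tau-\rho$ for some $j$. Let $T$ consist of the lines that are near only served words.

The number of lines and the dimension $d=(z+J)K$ are at most $2^{\polylog N}$, and so is the running time.

\subsection{Every tight weighting is close to a star}

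\begin{proof}[Proof of Lemma~\ref{lem:embed}(a)]
Let $\sigma_w^2\le C$, and draw $\ell,\ell'$ independently from $w/|w|$. In any one block, the expected squared distance between their points is twice the trace of that block's covariance. It is therefore at most $2CK$.

In position block $i$, different symbols are at squared distance at least $z$. Hence $\Pr[\omega(\ell)_i\ne\omega(\ell')_i]\le2CK/z\le1/2$. So some symbol $u_i$ has probability $1-\beta_i\ge1/2$. In the direction $\phi(u_i)$, that symbol is at least $\sqrt z/2$ away from every other one. The variance in this direction is thus at least $\beta_i(1-\beta_i)z/4$, which gives $\beta_i\le8C/z<1/2$.

A pattern has only one $*$, so at most one $u_i$ equals $*$. Replace it by any letter to get a word $u$. The expected distance from $\omega(\ell)$ to $u$ is at most $8C+1\le9C$. By Markov's inequality, $\ell$ is near $u$ with probability at least $1-\zeta/4$.

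In particular, some line of $T$ is near $u$, so $u$ is served by some decoder $j$. Changing one letter changes the height by at most $1$. So every line near $u$ is decoded by $j$ to a word within distance $\rho$ of $u$. If two such lines are decoded to different words, then $\|F_j(\ell)-F_j(\ell')\|_2^2\ge1$. The bound on decoder block $j$ now gives
\[
\Pr[\ell,\ell'\text{ are near }u\text{ and }\dec_j(\ell)\ne\dec_j(\ell')]\le2CKr/g\le\zeta/2 .
\]
Thus $\sum_v\Pr[\dec_j(\ell)=v]^2\ge1-\zeta$, and some word $v$ has $\Pr[\dec_j(\ell)=v]\ge1-\zeta$. Every line decoded to $v$ belongs to the star of $v$.
\end{proof}

\subsection{Most stars are tight}

Fix a word $v$. In the next two claims, covariances are over a uniform line in the star of $v$. Probabilities and expectations without a subscript are over the decoders.

\begin{claim}\label{cl:diagonal}
With probability at least $1-Wg^2/z$, we have $\|\Cov(F_j)\|_\op\le12r/g$ for all $j$.
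\end{claim}

\begin{proof}
If $\hgt_j(v)>\tau+1$, then $F_j$ vanishes on the star. Suppose that $\hgt_j(v)\le\tau+1$. Consider a line of the star with free position $i$ and edge $e$. If $v_i$ is the only vertex of $e$ that is marked in position $i$, then the winner is $v$. So $F_j$ takes one fixed value on all such lines.

The other lines form a fraction at most $(\tau+1)/z+Y_j$ of the star, where $Y_j$ is the fraction of lines whose edge has a marked vertex other than $v_i$. The variable $Y_j$ is an average of $z$ independent variables in $[0,1]$, one for each position, with means at most $r/g$. It is independent of $\hgt_j(v)$. By Chebyshev's inequality, $\Pr[Y_j>2r/g]\le g^2/z$.

By \eqref{eq:overlap}, with probability at least $1-Wg^2/z$ no decoder has both $\hgt_j(v)\le\tau+1$ and $Y_j>2r/g$. Each $F_j$ is then constant outside a fraction $2/g+2r/g\le3r/g$ of the star. Its values are at squared distance at most $4$, and the claim follows.
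\end{proof}

\begin{claim}\label{cl:cross}
$\E\sum_{j\ne j'}\|\Cov(F_j,F_{j'})\|_{\mathrm F}^2\le W^2/z$.
\end{claim}

\begin{proof}
For lines $\ell,\ell'$ in the star, independence of the signs gives
\[
G(\ell,\ell'):=\E\langle F_j(\ell),F_j(\ell')\rangle=\Pr[\dec_j(\ell)=\dec_j(\ell')\ne\bot]\in[0,P_{\tau+1}] .
\]
Suppose that $\ell$ and $\ell'$ have different free positions. Then $v$ is their only common word, and the event says that $v$ wins both lines and has height at most $\tau$. It involves the $z$ priorities of $v$ and $r-1$ further priorities for each line. These are all distinct i.i.d.\ variables. So $G(\ell,\ell')$ equals a constant $G_0$ that does not depend on the pair.

Two independent lines of the star have the same free position with probability $1/z$. Hence $\E_{\ell,\ell'}(G(\ell,\ell')-G_0)^2\le P_{\tau+1}^2/z$.

Let $\bar F_j=F_j-\E_\ell F_j(\ell)$ and $\bar G(\ell,\ell')=\E\langle\bar F_j(\ell),\bar F_j(\ell')\rangle$. The kernel $\bar G$ is obtained by centering $G$ in both arguments. This operation is an orthogonal projection in $L^2$ that sends constants to zero. So $\E_{\ell,\ell'}\bar G(\ell,\ell')^2\le P_{\tau+1}^2/z$.

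For $j\ne j'$ the two decoders are independent and identically distributed. Therefore
\[
\E\|\Cov(F_j,F_{j'})\|_{\mathrm F}^2
=\E\,\E_{\ell,\ell'}\langle\bar F_j(\ell),\bar F_j(\ell')\rangle\langle\bar F_{j'}(\ell),\bar F_{j'}(\ell')\rangle
=\E_{\ell,\ell'}\bar G(\ell,\ell')^2 .
\]
Sum over the at most $J^2$ pairs and apply \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}(b)]
A word fails to be served with probability $(1-P_{\tau-\rho})^J\le N^{-2\rho-1}$. A line is near at most $N^{2\rho}$ words. So it is excluded from $T$ with probability at most $1/N$.

Now consider the star of $v$. In the position blocks, a line differs from $(\sqrt z\,\phi(v_i))_{i\in[z]}$ only in the block of its free position, by a vector of squared length at most $4z$. Each position is free with probability $1/z$. So these blocks together have variance at most $4$.

The covariance of the decoder blocks is $g/r$ times the block matrix $(\Cov(F_j,F_{j'}))_{j,j'}$. By Claim~\ref{cl:diagonal}, its block diagonal part has norm at most $12$, except with probability $1/\ln N$. By Claim~\ref{cl:cross}, the rest has expected squared Frobenius norm at most $g^2W^2/z\le1/\ln N$. So the rest has norm at most $1$, except with probability $1/\ln N$.

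The norm of a positive semidefinite $2\times2$ block matrix is at most the sum of the norms of its diagonal blocks. Hence the star has variance at most $4+13=17$, except with probability $2/\ln N$. Markov's inequality, applied to the fractions of excluded lines and of exceptional stars, completes the proof.
\end{proof}

\section{Overall analysis of the reduction}\label{sec:wrapup}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta\le1/100$ be sufficiently small in terms of $\eta$ and $L$. Take an instance $H$ from Lemma~\ref{lem:base}, and apply Lemma~\ref{lem:embed} with $34C$ in place of $C$. Assume that the event in part (b) occurs. Set $\sigma^2=34$ and $k=N^z/r$. Let $n_0$ be the number of all lines. Every star has $n_0/k$ lines, and $(1-\zeta)n_0\le n\le n_0$.

\medskip\noindent\textbf{Yes case.}
Color each word $v$ by $\sum_i\chi(v_i)\in\Gamma$. Every color class has $k$ words, and a line is rainbow whenever its edge is. Call a line \emph{usable} if it is rainbow and belongs to $T$. At most a $2\zeta$ fraction of the lines are not usable.

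Call a word \emph{good} if its star has variance at most $17$ and at least a $1-\sqrt\zeta$ fraction of its star is usable. By Markov's inequality, at most a $\zeta+2\sqrt\zeta\le3\sqrt\zeta$ fraction of the words are not good. So some color class has at least $(1-3\sqrt\zeta)k$ good words.

For each of these words, take the usable lines in its star. These sets are disjoint, because a rainbow line has only one word of each color. Their sizes lie between $(1-\sqrt\zeta)n_0/k$ and $n_0/k$, and they cover at least $(1-4\sqrt\zeta)n_0$ points. By Fact~\ref{fact:basic}(a), each has variance at most $17/(1-\sqrt\zeta)\le\sigma^2$.

\medskip\noindent\textbf{No case.}
Take at most $Lk$ weightings of variance at most $C\sigma^2$. By Lemma~\ref{lem:embed}(a), each has at least a $1-\zeta$ fraction of its mass in one star. Weights are at most $1$, so its mass outside that star is at most $2\zeta n_0/k$. Let $U\subseteq V^z$ be the set of the centers of these stars, so that $|U|\le Lk$.

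Fixing the free position and the other letters partitions the lines into copies of $H$. The average density of $U$ in these copies is $|U|/N^z\le L/r$. Apply Lemma~\ref{lem:base} in each copy and use the convexity of the exponential function. It follows that at least an $e^{-L}-\zeta$ fraction of all lines avoid $U$. The coverage is therefore at most
\[
(1-e^{-L}+\zeta+2L\zeta)\,n_0\le(1-e^{-L}+\eta)\,n .
\]

The reduction takes time $2^{\polylog N}$ and is correct with probability at least $0.9$. A polynomial-time distinguisher would thus place NP in $\mathrm{BPTIME}(2^{\polylog n})$.
\end{proof}

\end{document}
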